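# Oracle Complexity of Lie Group Optimizers That Stay in Their Potential Well

Claude

*Autonomous unpublished manuscript*

## Abstract

A momentum optimizer on a compact Lie group can be confined to a potential well by a decreasing energy. Kong and Tao found such an energy for Lie Heavy-Ball, which is not accelerated, and left open whether the accelerated Lie NAG-SC has one. We show that it does not, and that the obstruction applies to every deterministic optimizer with a gradient oracle. Suppose an optimizer never ends above its starting value on $L$-smooth potentials, and reduces the optimality gap by a factor $\varepsilon$ in $\mu$-strongly convex wells. Then it needs at least $\frac\kappa2\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}-2$ gradients, where $\kappa=L/\mu$. The leading term is exact, and is attained without any query outside the well. If the optimizer may go uphill with probability $\delta$, the complexity at fixed accuracy becomes $\Theta(\min\{\kappa,\sqrt{\kappa\log(1/\delta)}\})$. The randomized upper bound comes from a new momentum scheme that is globally convergent, locally accelerated, and uses only gradients and the exponential map.

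## 1 Introduction

Momentum reduces the cost of minimizing an $L$-smooth, $\mu$-strongly convex function from order $\kappa=L/\mu$ gradients to order $\sqrt\kappa$ [18]. On a compact Lie group such as $\mathsf{SO}(n)$, a nonconstant potential can only be convex locally. An optimizer therefore needs two guarantees. It should be fast inside a strongly convex well, and it should behave sensibly when nothing but smoothness is available.

Kong and Tao [14] studied both guarantees for two discretizations of the dynamics of Tao and Ohsawa [20]. Lie Heavy-Ball has a modified energy that decreases on every $L$-smooth potential and traps the iterates in a sub-level set, but its rate is $1-\Theta(1/\kappa)$ [14, Sec. 4]. For Lie NAG-SC they obtain acceleration, but their energy decreases only at a step size too small to accelerate. They ask whether a better energy exists [14, Secs. 5 and D.1].

One could search for another energy, another discretization, or an adaptive restart rule. This article determines what any such attempt can achieve. Its contributions are the following.

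- A lower bound of about $\kappa/2$ gradients for every deterministic optimizer that does not go uphill. It holds on every compact Lie group of positive dimension and answers the question above in the negative.
- A deterministic optimizer that matches the bound, including its constant.
- The optimal trade-off between queries and failure probability for randomized optimizers. One extra gradient per step, taken at a random point, restores acceleration.

### 1.1 Related work

Most non-acceleration results restrict the form of the iteration. Goujaud, Taylor and Dieuleveut [10] proved that no tuning of Euclidean Heavy-Ball accelerates, and Hernanz [12] found its optimal rate $1-(8+o(1))/\kappa$. Pasechnyuk-Vilensky and Takáč [19] determined how much extrapolation is needed to accelerate, and Arjevani and Shamir [1] treated methods with prescribed coefficients. Our bounds place no restriction on the iteration.

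Oracle lower bounds that exclude acceleration are known under negative curvature [11, 6] and under the Polyak–Łojasiewicz condition [21]. There the minimizer is hard to find. In our example it can be revealed in advance, and the difficulty is to verify that it lies below the starting point.

Acceleration can be safeguarded with function values [3, 4, 13, 7]. In particular, Jin, Netrapalli and Jordan [13] showed that the total energy of Nesterov's method decreases when one convexity inequality holds. They test that inequality using values, and reset the momentum if it fails. Our Algorithm 1 builds on their observation. Values can also be avoided when the Hessian is Lipschitz [16], and accelerated iterates can be kept in a region when convexity is known [17, 23]. The global theory of [14] assumes none of these things.

Closest in spirit is the work of Chewi, Bubeck and Salim [5]. They showed that randomness and function values both help in finding stationary points in one dimension. Hiding bumps between queries is a classical device in numerical integration [2], where the role of the confidence level has also been studied [15]. Gradients at a random point of a segment are used in [22, 8], and Nesterov's method with random time steps is analyzed in [9]. To our knowledge, the complexity of combining acceleration with guaranteed descent has not been determined before, even in Euclidean space.

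### 1.2 Main results

We minimize $U:\mathsf G\to\mathbb R$ from a point $g_0$, with the gradient as the only oracle. The optimizer must reduce the gap by a factor $\varepsilon$ whenever it starts in a strongly convex well.

Our lower bounds assume only that its *output* is no higher than $g_0$ on every $L$-smooth potential. Our upper bounds guarantee that *every query* lies in the starting well. Under either requirement, the deterministic complexity is
$$
\frac\kappa2\cdot\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}+O\Big(\kappa^{4/5}\log^2\kappa+\sqrt\kappa\log\frac1\varepsilon\Big).\tag{1}
$$
All implied constants in this article are absolute, unless $\varepsilon$ is declared fixed.

| Optimizer | Queries, for fixed $\varepsilon\le\frac14$ | Lower bound | Upper bound |
|---|---|---|---|
| Deterministic | $\big(\frac12\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}+o(1)\big)\kappa$ | Thm. 6 | Thm. 14 |
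| Randomized, uphill with probability at most $\delta\le\frac18$ | $\Theta(\min\{\kappa,\sqrt{\kappa\log(1/\delta)}\})$ | Thm. 9 | Thms. 10, 11, 14 |
| Deterministic, with values of $U$ | $O(\sqrt\kappa)$ | – | Rmk. 13 |

*Table 1: The cost of staying in the well.*

**Remark 1 (The cost is paid once).** The term of order $\kappa$ in (1) is not multiplied by $\log(1/\varepsilon)$. Deterministic acceleration is therefore possible, but only after a delay of about $\kappa/2$ queries.

## 2 Preliminaries and setup

### 2.1 Lie group and metric

As in [14], $\mathsf G$ is a compact Lie group whose Lie algebra $\mathfrak g$ carries an inner product making every $\operatorname{ad}_X$ skew-adjoint. We take $\mathsf G$ connected and of positive dimension. Its geodesics are the curves $g\exp(t\xi)$, and $d$ is the geodesic distance. The left-trivialized gradient is
$$F(g):=T_g\mathsf L_{g^{-1}}\nabla U(g)\in\mathfrak g.$$
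Let $A:=\max_{\|X\|=1}\|\operatorname{ad}_X\|_{op}$ and $r_{\mathsf G}:=\min\{1/A,\operatorname{inj}(\mathsf G)/3\}$, where $\operatorname{inj}$ is the injectivity radius. Throughout, $\kappa=L/\mu\ge2$ and $0<\varepsilon<1$.

### 2.2 Assumptions on the potential

**Definition 2 ($L$-smoothness [14]).** $U$ is $L$-smooth if $\|F(g)-F(\hat g)\|\le L\,d(g,\hat g)$ for all $g,\hat g\in\mathsf G$.

**Definition 3 (Potential well).** The well $W=W(U,g_0)$ is the connected component of $\{U\le U(g_0)\}$ containing $g_0$. It is a *$\mu$-well* if:

- its diameter is at most $r_{\mathsf G}$;
- it contains the shortest geodesic between any two of its points;
- $U$ is $\mu$-strongly convex along the unit-speed geodesics it contains.

For a $\mu$-well, $g_*$ denotes the minimizer of $U$ on $W$, and we write $U_*=U(g_*)$ and $\Delta=U(g_0)-U_*$.

### 2.3 Optimizers and energies

An *$N$-query optimizer* knows $\mathsf G,\mu,L,g_0$. It evaluates $F$ at no more than $N$ adaptively chosen points and returns a point $\hat g$. Its memory and computation are unrestricted.

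**Definition 4 (Guarantees).** An optimizer is

- *$\varepsilon$-accurate* if $U(\hat g)-U_*\le\varepsilon\Delta$ whenever $U$ is $L$-smooth and $W$ is a $\mu$-well;
- *descending* if $U(\hat g)\le U(g_0)$ for every $L$-smooth $U$;
- *trapped* if all its queries and its output lie in $W$ for every $L$-smooth $U$.

**Definition 5 (Modified energy).** An iteration started at rest *has a modified energy* if, for every $L$-smooth $U$, there are numbers $E_0\ge E_1\ge\cdots$ with
$$E_k\ge U(g_k),\qquad E_0\le U(g_0)+\frac{\|F(g_0)\|^2}{2\mu}.$$

These numbers may depend on $U$ and on the whole trajectory in any way. Both modified energies of [14] are covered, at the step sizes where they are monotone. We recall that Lie NAG-SC, started from $\xi_0=0$ and $g_{-1}=g_0$, is
$$
\xi_{k+1}=(1-\gamma h)\big(\xi_k-hF(g_k)+hF(g_{k-1})\big)-hF(g_k),\qquad g_{k+1}=g_k\exp(h\xi_{k+1}).\tag{2}
$$

## 3 Lower bounds for descending optimizers

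Consider a quadratic bowl of radius $r$, whose depth is about $\mu r^2/2$. A ramp of width $w$ that is flat at both ends can rise by almost $Lw^2/4$ without violating smoothness. If ramps are placed between $N$ queries, they form a staircase of height about $Lr^2/(4N)$ or more, and the oracle does not see it. The staircase is higher than the bowl is deep unless $N$ is about $\kappa/2$ or larger. The proofs are in Appendix B.

**Theorem 6 (Deterministic lower bound).** Let $S\ge0$. Suppose a deterministic $N$-query optimizer is $\varepsilon$-accurate, and satisfies $U(\hat g)\le U(g_0)+S\|F(g_0)\|^2/(2\mu)$ for every $L$-smooth $U\in C^\infty(\mathsf G)$. Then
$$
N+1\ge\frac{\kappa-1}2\cdot\frac{(1-\sqrt\varepsilon)^2}{1-\varepsilon+S}.
$$
In particular, a descending optimizer has $N+1\ge\frac{\kappa-1}2\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}$. The same bounds hold if each query returns the derivatives of $U$ of all positive orders.

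**Corollary 7 (An energy limits the rate).** Let $\kappa\ge58$. Suppose a deterministic iteration uses one gradient per step and has a modified energy. If it satisfies $U(g_k)-U_*\le Cc^k\Delta$ in every $\mu$-well, with $C\ge1$ and $0<c<1$, then
$$1-c\le\frac{28\log(4C)}\kappa.$$

Thus, for bounded $C$, the order $1/\kappa$ obtained in [14] for Lie Heavy-Ball is optimal among all deterministic iterations with an energy. A prefactor polynomial in $\kappa$ gains at most a logarithm.

**Corollary 8 (No modified energy for accelerated Lie NAG-SC).** Let $\gamma=2\sqrt\mu$ and $0<\gamma h\le1$. If (2) has a modified energy, then $h=O(\sqrt\mu/L)$.

So the step size restriction in [14, Sec. D.1] is necessary up to a constant factor.

A randomized optimizer is harder to fool, because the staircase must be built before the queries are known.

**Theorem 9 (Randomized lower bound).** Let $N\ge1$ and $0\le\delta\le\frac18$. Suppose a randomized $N$-query optimizer is $\frac14$-accurate with probability at least $\frac12$ in each $\mu$-well. Suppose also that $\mathbb P(U(\hat g)>U(g_0))\le\delta$ for each $L$-smooth $U$. Then
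$$
N\ge\frac1{64}\min\Big\{\kappa-1,\ \sqrt{(\kappa-1)\log(1/\delta)}\Big\}.
$$

## 4 Convergence of a randomized momentum optimizer

We add two devices to a Lie group version of Nesterov's method. The first tests convexity at one random point of each momentum step, so that many ramps are unlikely to be crossed unnoticed. The second limits the momentum in terms of the energy $B_k$ dissipated so far, so that a few unnoticed ramps cannot undo the descent.

> **Algorithm 1: Guarded Lie NAG**
>
> **Parameters:** $h=1/\sqrt{2L}$, $\gamma=\sqrt\mu$, $\Lambda_0\ge16$.
>
> **Initialization:** $g_0\in\mathsf G$, $\xi_0=0$, $B_0=0$, $\Lambda=\Lambda_0$.
>
> For $k=0,1,\dots$:
>
> 1. Set $y_k=g_k\exp(h\xi_k)$ and $F_k=F(y_k)$. Draw $t$ uniformly from $[0,1]$.
> 2. If $\langle F(g_k\exp(th\xi_k))-F_k,\xi_k\rangle>0$, *reject* the step. Set $g_{k+1}=g_k$, $\xi_{k+1}=0$, $B_{k+1}=0$, and increase $\Lambda$ by $1$.
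> 3. Otherwise *accept* the step. Set $\zeta_k=\xi_k-hF_k$ and $T_k=B_k+\frac{h^2}4\|F_k\|^2+\frac12\|\zeta_k\|^2$. Let $\theta_k$ be the largest number in $[0,1-\gamma h]$ with $(\Lambda+\frac12)\theta_k^2\|\zeta_k\|^2\le T_k$. Set
> $$g_{k+1}=y_k\exp(-h^2F_k),\qquad\xi_{k+1}=\theta_k\zeta_k,\qquad B_{k+1}=T_k-\tfrac12\|\xi_{k+1}\|^2.$$

The relevant energy is the unmodified total energy $E_k:=U(g_k)+\frac12\|\xi_k\|^2$. The proofs are in Appendix C.

**Theorem 10 (Energy, global convergence and trapping).** For every $L$-smooth $U$, Algorithm 1 has the following properties.

1. $E_k$ is a supermartingale.
2. Almost surely, $\xi_k\to0$ and $F(g_k)\to0$.
3. With probability at least $1-2e^{-\Lambda_0}$, all iterates and all queries lie in $W$.

No separation between the components of the sub-level set is needed. In a strongly convex well the test never rejects, and the iterates are deterministic.

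**Theorem 11 (Convergence rate of Guarded Lie NAG).** If $U$ is $L$-smooth and $W$ is a $\mu$-well, then every step is accepted, all iterates and queries lie in $W$, and
$$
U(g_k)-U_*\le2\exp\Big(\frac{\sqrt{\Lambda_0}}4-\frac k{32\sqrt\kappa}\Big)\Delta.
$$

Take $\Lambda_0=\max\{16,\log(2/\delta)\}$. The optimizer is then trapped with probability at least $1-\delta$, and is $\varepsilon$-accurate after
$$O\big(\sqrt{\kappa\log(2/\delta)}+\sqrt\kappa\log(2/\varepsilon)\big)$$
queries. At fixed accuracy this matches Theorem 9 when $\log(1/\delta)\le\kappa$. Theorem 14 covers smaller $\delta$.

**Remark 12 (From global to local convergence).** Let $g_0$ be arbitrary, and suppose the iterates converge to a local minimizer near which $U$ is $\mu$-strongly convex. A small sub-level component around that point is a $\mu$-well. By Theorem 10, almost surely all late steps lie in it, and Lemma 20 gives the accelerated asymptotic rate. The global-to-local argument of [14, Rmk. 10] thus applies to an accelerated scheme.

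**Remark 13 (Function values).** If values of $U$ are available, accept a step exactly when $U(y_k)\le U(g_k)+h\langle F_k,\xi_k\rangle$, in the manner of [13]. Lemmas 19 and 20 show that this deterministic optimizer is trapped and satisfies Theorem 11. Values therefore lower the deterministic complexity from order $\kappa$ to $O(\sqrt\kappa)$, while higher derivatives do not.

## 5 A deterministic optimizer with the optimal constant

A deterministic optimizer can verify descent by integrating the gradient along its path. To attain the constant in Theorem 6, it must choose the best mesh without knowing how long the path will be. The following observation motivates our choice. Along the gradient flow in a $\mu$-well, parametrized by arc length $t$, the quantity $\|F\|+\mu t$ does not increase. We follow the flow by proximal steps and take the mesh proportional to this quantity.

Let $\mathrm{Solve}(V,x,\mu_V,L_V,\eta)$ be Algorithm 1 applied to a potential $V$ from $x$, with constants $\mu_V,L_V$, with $\Lambda_0=16$, and with the test omitted. It stops after $\lceil32\sqrt{L_V/\mu_V}\,(1+\log(2/\eta))\rceil$ steps. If $V$ is $L_V$-smooth and $W(V,x)$ is a $\mu_V$-well, Theorem 11 shows that Solve stays in that well and is $\eta$-accurate.

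Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min\{t,(2r_{\mathsf G}-t)_+\}$.

> **Algorithm 2: Certified proximal descent** (for $\kappa\ge24$)
>
> **Parameters:** $\rho=\sqrt\varepsilon$, $K=\kappa^{2/5}$, $\lambda=L/K$, $\mu'=(1-1/\kappa)\mu$.
>
> **Warm-up.** Iterate $g_{k+1}=g_k\exp(-F(g_k)/L)$ until $\sum_{i<k}\|F(g_i)\|^2\ge8K^2\|F(g_k)\|^2$. Set $x_0=g_k$, $\sigma_0=\|F(x_0)\|$, $R=2\sigma_0/\lambda$ and $t_0=0$.
>
> For rounds $j=1,2,\dots$:
>
> - **(a)** If $\sigma_{j-1}\le\mu R/2$, return $\mathrm{Solve}(U,x_{j-1},\mu,L,\varepsilon)$.
> - **(b)** Let $U_j=U+\lambda\psi(d(x_{j-1},\cdot))$ and $x_j=\mathrm{Solve}(U_j,x_{j-1},\lambda/2,3L,\kappa^{-8})$. Write $x_j=x_{j-1}\exp(r_ju_j)$ with $r_j=d(x_{j-1},x_j)$ and $\|u_j\|=1$. Set $\sigma_j=\|F(x_j)\|$, $t_j=t_{j-1}+r_j$ and $P_j=\sigma_j+\mu't_j$.
> - **(c)** If $\sigma_j\le\rho P_j$, return $x_j$.
> - **(d)** Integrate $s_j(t)=-\langle F(x_{j-1}\exp(tu_j)),u_j\rangle$ over $[0,r_j]$ by the trapezoidal rule with $n_j=\lceil Lr_j/(2(1+\rho)P_j)\rceil$ equal cells. Let $Q_j$ be the result minus $Lr_j^2/(4n_j)$.
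>
> **Guard.** Stop and return $g_0$ as soon as one of the following occurs:
>
> - round $j$ is about to query or return a point farther than $R$ from $x_{j-1}$;
> - $r_j=0$, or $\sigma_j>\sigma_0$, or $Q_1+\dots+Q_j<0$;
> - a query would exceed the budget (1), taken with a sufficiently large absolute constant.

**Theorem 14 (Matching deterministic upper bound).** There is a deterministic, trapped, $\varepsilon$-accurate optimizer whose number of queries is at most (1).

The proof is in Appendix D.

**Remark 15 (Scope).** Algorithm 2 uses the logarithm map and serves to identify the complexity. The term $\sqrt\kappa\log(1/\varepsilon)$ is the usual dimension-free cost of acceleration, and we do not claim it is optimal on a fixed group. Like [14, Thm. 14], our rates assume a well of bounded size, here with a smaller constant. As in [14], no bound on third derivatives is assumed, and the lower bounds use this freedom.

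## A Properties of distance functions and potential wells

For $r\le2r_{\mathsf G}$, put $\omega(r)=1/\cos(Ar/2)$. Then $\omega(r)<2$, and $\omega(r)\to1$ as $r\to0$.

**Lemma 16 (Radial functions).** Fix $g_*\in\mathsf G$ and $r\le2r_{\mathsf G}$, and let $z(g)=\log(g_*^{-1}g)$.

1. On the ball of radius $r$ about $g_*$, the map $z$ stretches lengths of curves by at most $\omega(r)$. On that ball, $\frac12d(g_*,\cdot)^2$ has trivialized gradient $z$ and is $1/\omega(r)$-strongly convex along geodesics.
2. Suppose $f'(0)=0$, $f'$ is $\ell$-Lipschitz, and $f'=0$ on $[r,\infty)$. Then $f(d(g_*,\cdot))$ is $\omega(r)\ell$-smooth on $\mathsf G$.

*Proof.* The standard formula for the differential of $\exp$ gives
$$\tfrac{d}{dt}\big|_{t=0}\,z(g\exp t\xi)=p(\operatorname{ad}_z)\xi,\qquad p(x)=\frac x{1-e^{-x}}.$$
The operator $\operatorname{ad}_z$ is skew-adjoint, with eigenvalues $2i\phi$ satisfying $|\phi|\le Ar/2\le1$. For these,
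$$|p(2i\phi)|=\frac\phi{\sin\phi}\le\frac1{\cos\phi},\qquad\operatorname{Re}p(2i\phi)=\phi\cot\phi\ge\cos\phi.$$
The first bound controls lengths. Since $p(\operatorname{ad}_z)^*z=z$, the trivialized gradient of $\frac12\|z\|^2$ is $z$. Its second derivative along $g\exp(t\xi)$ is $\langle p(\operatorname{ad}_z)\xi,\xi\rangle$, so the second bound completes part 1.

In part 2, the trivialized gradient is $f'(\|z\|)z/\|z\|$ inside the ball and zero outside. This expression is $\ell$-Lipschitz in $z$, because its symmetric Jacobian has eigenvalues $f''(\|z\|)$ and $f'(\|z\|)/\|z\|$ almost everywhere. Apply part 1 along a shortest geodesic. ∎

Integrating Definition 2 along a geodesic gives
$$
U(g\exp\xi)\le U(g)+\langle F(g),\xi\rangle+\tfrac L2\|\xi\|^2.\tag{3}
$$
In particular, $U\le U(g)$ along the path $g\exp(-tF(g))$, $0\le t\le1/L$. This path therefore stays in any well containing $g$.

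**Lemma 17 (Inequalities in a well).** Let $U$ be $L$-smooth, let $W$ be a $\mu$-well, and let $g\in W$. With $z=\log(g_*^{-1}g)$,
$$
\tfrac\mu2\|z\|^2\le U(g)-U_*\le\langle F(g),z\rangle-\tfrac\mu2\|z\|^2,\tag{4}
$$
$$
2\mu(U(g)-U_*)\le\|F(g)\|^2\le2L(U(g)-U_*).\tag{5}
$$
Moreover, $W(U,g)$ is a $\mu$-well lying within distance $2\|F(g)\|/\mu$ of $g$.

*Proof.* A gradient step of size $1/L$ stays in $W$, so (3) gives the right side of (5). In particular $F(g_*)=0$. Strong convexity between $g_*$ and $g$ gives (4), and maximizing the right side of (4) over $z$ gives the left side of (5).

The set $\{x\in W:U(x)\le U(g)\}$ is geodesically convex, so it equals $W(U,g)$. Its points satisfy $0\ge-\|F(g)\|d(g,x)+\frac\mu2d(g,x)^2$. ∎

## B More details about the lower bounds

**The potentials.** Fix $\nu\in[\mu,L)$ and $0<\ell<\ell'<L-\nu$. Choose $r>0$ so small that $3r\le r_{\mathsf G}$, that closed balls of radius $r$ are geodesically convex, and that $\omega(3r)(\nu+\ell')\le L$. If $\nu>\mu$, also require $\nu/\omega(r)\ge\mu$. Pick $g_*$ at distance $r$ from $g_0$, and call $d(g_*,g)$ the *radius* of $g$.

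Choose a smooth nondecreasing $f_0$ that equals $\nu t^2/2$ on $[0,r]$, is constant on $[3r,\infty)$, and has $|f_0''|\le\nu$. Put $U_0=f_0(d(g_*,\cdot))$. Its well is the closed ball of radius $r$. By Lemma 16, this is a $\mu$-well when $\nu>\mu$.

For each open interval $I\subset(0,r)$, choose $b_I\in C_c^\infty(I)$ with
$$b_I\ge0,\qquad|b_I'|\le\ell',\qquad\int b_I=\frac{\ell|I|^2}4.$$
This is possible because the tent of slope $\ell'$ over $I$ has the larger area $\ell'|I|^2/4$. For a finite family $\mathcal I$ of disjoint intervals, define
$$
U_{\mathcal I}(g)=U_0(g)+\sum_{I\in\mathcal I}\int_{d(g_*,g)}^\infty b_I(t)\,dt.
$$
These potentials are $C^\infty$, and are $L$-smooth by Lemma 16. They agree with $U_0$ near $g_0$.

The difference $U_{\mathcal I}-U_0$ is locally constant near every point whose radius lies outside $\bigcup\mathcal I$. Hence, if a run on $U_0$ queries no radius in $\bigcup\mathcal I$, the run on $U_{\mathcal I}$ is identical. This remains true if higher derivatives are returned.

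*Proof of Theorem 6.* Run the optimizer on $U_0$, and suppose its output has radius $xr$ with $x<1$. The query radii cut $(xr,r)$ into a family $\mathcal I$ of at most $N+1$ open intervals. The optimizer returns the same point on $U_{\mathcal I}$. By Cauchy–Schwarz,
$$
U_{\mathcal I}(\hat g)-U_{\mathcal I}(g_0)\ge\frac{\ell r^2(1-x)^2}{4(N+1)}-\frac{\nu r^2}2(1-x^2).
$$
By assumption, the left side is at most $S\nu^2r^2/(2\mu)$. Therefore
$$
\frac\ell{2\nu(N+1)}\le\frac{1+x}{1-x}+\frac{S\nu/\mu}{(1-x)^2}.\tag{6}
$$
For $\nu>\mu$, accuracy gives $x\le\sqrt\varepsilon$. The right side of (6) increases with $x$, so we may replace $x$ by $\sqrt\varepsilon$. Now let $\nu\downarrow\mu$ and $\ell\uparrow L-\mu$. ∎

*Proof of Corollary 7.* Stop after $N=\lceil\log(4C)/\log(1/c)\rceil$ steps. Theorem 6 with $\varepsilon=\frac14$ and $S=1$ gives $N+1\ge(\kappa-1)/14$. Thus
$$\frac{\log(4C)}{\log(1/c)}\ge\frac{\kappa-29}{14}\ge\frac\kappa{28}.$$
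Finally, $1-c\le\log(1/c)$. ∎

*Proof of Corollary 8.* Take $\nu=\mu$ and $\ell=(L-\mu)/2$, and put $\tau=h\sqrt\mu\le\frac12$. While the iterates on $U_0$ remain in the well, they have the form $g_k=g_*\exp(x_kz(g_0))$ with $x_0=1$. By (2), the decrements $a_k=x_{k-1}-x_k$ satisfy
$$
a_0=0,\qquad a_{k+1}=\beta a_k+\tau^2x_k,\qquad\beta=(1-2\tau)(1-\tau^2).
$$
Here $\beta\ge0$ and $2\tau\le1-\beta\le3\tau$. As long as $x_0,\dots,x_k\in[\frac12,1]$, summing the geometric series gives
$$\tfrac\tau6\big(1-e^{-2\tau(k+1)}\big)\le a_{k+1}\le\tfrac\tau2\le\tfrac14.$$
So $x_N\in[\frac14,\frac12]$ for some $N=O(1/\tau)$. The derivation of (6) applies to this run with $S=1$, and gives $N+1\ge(\kappa-1)/28$. Hence $\tau=O(1/\kappa)$. ∎

*Proof of Theorem 9.* Take $\nu>\mu$, and cut $(r/2,r)$ into $4N$ equal open cells. Put
$$m=\min\{2N,\ \lceil\log_2(1/\delta)\rceil-2\},$$
with $m=2N$ if $\delta=0$. Then $2^{-m-1}>\delta$.

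Every run on $U_0$ leaves at least $3N$ cells unqueried. An independent, uniformly random set of $m$ cells is therefore entirely unqueried with probability at least
$$\prod_{i=0}^{m-1}\frac{3N-i}{4N-i}\ge2^{-m}.$$
By averaging, there is a fixed set $\mathcal I$ of $m$ cells for which the following event has probability at least $2^{-m-1}$: the run on $U_0$ avoids $\mathcal I$ and returns a point of radius at most $r/2$.

On that event, the run on $U_{\mathcal I}$ with the same random seed is identical, and
$$
U_{\mathcal I}(\hat g)-U_{\mathcal I}(g_0)\ge\frac{m\ell}4\Big(\frac r{8N}\Big)^2-\frac{\nu r^2}2.
$$
Since the event has probability greater than $\delta$, the right side is nonpositive. Letting $\nu\downarrow\mu$ and $\ell\uparrow L-\mu$ gives $128N^2\ge m(\kappa-1)$.

If $m=2N$, then $N\ge(\kappa-1)/64$. Otherwise $m\ge\frac13\log(1/\delta)$, and $384N^2\ge(\kappa-1)\log(1/\delta)$. ∎

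## C More details about Guarded Lie NAG

An *epoch* starts at time $0$ or just after a rejection, and ends with the next rejection, if there is one. Within an epoch $\Lambda$ is constant. By construction, an accepted step satisfies
$$
B_{k+1}-B_k=\tfrac{h^2}4\|F_k\|^2+\tfrac{1-\theta_k^2}2\|\zeta_k\|^2,\qquad1-\theta_k^2\ge\gamma h,\qquad\Lambda\|\xi_{k+1}\|^2\le B_{k+1}.\tag{7}
$$
The *path* of step $k$ consists of the segments $g_k\exp(th\xi_k)$ and $y_k\exp(-th^2F_k)$, $0\le t\le1$. Let $q_k$ be the probability that step $k$ is rejected, conditional on the past. Define the convexity defect
$$e_k=U(y_k)-U(g_k)-h\langle F_k,\xi_k\rangle.$$

**Lemma 18 (One step).** We have $e_k\le\frac14q_k\|\xi_k\|^2$. If step $k$ is accepted, then
$$
U(g_{k+1})+\tfrac12\|\zeta_k\|^2+\tfrac{h^2}4\|F_k\|^2\le E_k+e_k.\tag{8}
$$
Equivalently, $E_{k+1}+B_{k+1}\le E_k+B_k+e_k$.

*Proof.* Let $\varphi(t)=U(g_k\exp(th\xi_k))$. Then $\varphi'$ is $\frac12\|\xi_k\|^2$-Lipschitz, and $e_k=\int_0^1(\varphi'(t)-\varphi'(1))\,dt$. The integrand is positive on a relatively open set of measure $q_k$. It vanishes at the right endpoint of each component of that set. A component of length $w$ therefore contributes at most $\frac14w^2\|\xi_k\|^2\le\frac14w\|\xi_k\|^2$, which proves the first claim.

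By (3) and $Lh^2=\frac12$, we have $U(g_{k+1})\le U(y_k)-\frac34h^2\|F_k\|^2$. Adding the identity
$$\tfrac12\|\zeta_k\|^2=\tfrac12\|\xi_k\|^2-h\langle F_k,\xi_k\rangle+\tfrac{h^2}2\|F_k\|^2$$
gives (8). ∎

**Lemma 19 (Trapping).** Let step $k$ belong to the epoch starting at $k_0$. If $\sum_{j=k_0}^{k-1}e_j\le B_k/4$, then $U\le U(g_{k_0})$ on the path of step $k$.

*Proof.* On the second segment $U\le U(y_k)$ by (3), so it suffices to treat the first. For $k=k_0$ that segment is a point.

For $k>k_0$, Lemma 18 gives $E_k\le U(g_{k_0})-\frac34B_k$. Smoothness and (7) give
$$h\|F(g_k)\|\le\tfrac32h\|F_{k-1}\|\le3\sqrt{B_k},\qquad\|\xi_k\|\le\sqrt{B_k/\Lambda}.$$
By (3) and $\Lambda\ge16$, on the first segment
$$
U\le U(g_k)+h\|F(g_k)\|\|\xi_k\|+\tfrac14\|\xi_k\|^2\le E_k+\frac{3B_k}{\sqrt\Lambda}\le U(g_{k_0}).\qquad∎
$$

*Proof of Theorem 10.* Put $D_k=\frac{h^2}4\|F_k\|^2+\frac{\gamma h}2\|\zeta_k\|^2$ on accepted steps, and $D_k=\frac14\|\xi_k\|^2$ on rejected steps. By (7) and Lemma 18, conditionally on the past,
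$$
\mathbb E[E_{k+1}+D_k-E_k]\le(1-q_k)\tfrac{q_k}4\|\xi_k\|^2-\tfrac{q_k}4\|\xi_k\|^2\le0.
$$
This proves part 1.

It also gives $\sum_k\mathbb ED_k\le U(g_0)-\min U$, so $D_k\to0$ almost surely. Hence $\xi_k\to0$, and $F(g_k)\to0$ along accepted steps. A rejected step is followed by an accepted step at the same point. This proves part 2.

For part 3, consider an epoch starting at $k_0$, and let
$$
Z_k=\mathbf 1\{\text{steps }k_0,\dots,k-1\text{ are accepted}\}\,\exp\Big(\sum_{j=k_0}^{k-1}q_j\Big).
$$
Since $(1-q)e^q\le1$, this is a nonnegative supermartingale with $Z_{k_0}=1$. By the maximal inequality, $\sup_kZ_k\le e^\Lambda$ except with conditional probability at most $e^{-\Lambda}$. Outside that exception, every step $k$ of the epoch satisfies
$$
\sum_{j=k_0}^{k-1}e_j\le\sum_{j=k_0}^{k-1}\frac{q_jB_j}{4\Lambda}\le\frac{B_k}4,
$$
so Lemma 19 applies.

The exceptional probabilities of all epochs sum to at most $\sum_{i\ge0}e^{-\Lambda_0-i}\le2e^{-\Lambda_0}$. If no exception occurs, the union of all paths is a connected subset of $\{U\le U(g_0)\}$ containing $g_0$. It therefore lies in $W$. ∎

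**Lemma 20 (Decay of the Lyapunov function).** Suppose the paths of all steps $k\ge k_1$ lie in one $\mu$-well. Then these steps are accepted, and
$$
E_k-U_*\le2\exp\Big(\frac{\sqrt\Lambda}4-\frac{k-k_1}{32\sqrt\kappa}\Big)(E_{k_1}-U_*).
$$

*Proof.* Normalize $U_*=0$. Convexity along the first segment shows that every test passes and that $e_k\le0$. Thus $B_k$ is nondecreasing, while $E_k+B_k$ and $E_k$ are nonincreasing. We may assume $E_k>0$.

With $z(g)=\log(g_*^{-1}g)$, define
$$
\mathcal L(g,\xi)=U(g)+\tfrac12\|\xi\|^2+\tfrac\gamma{20}\langle z(g),\xi\rangle,\qquad\mathcal L_k=\mathcal L(g_k,\xi_k).
$$
By (4), $\mathcal L$ lies between $\frac{19}{20}$ and $\frac{21}{20}$ times the total energy.

*The step without the momentum limit.* Put $\tilde\xi=(1-\gamma h)\zeta_k$. Let $\tilde E$ and $\tilde{\mathcal L}$ be the total energy and the Lyapunov function at $(g_{k+1},\tilde\xi)$. By (8),
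$$
\tilde E-E_k\le-\tfrac{h^2}4\|F_k\|^2-\tfrac{\gamma h}2\|\zeta_k\|^2.\tag{9}
$$
Write $z=z(y_k)$. Lemma 16 gives $\|z(g_k)-z\|\le2h\|\xi_k\|$ and $\|z(g_{k+1})-z\|\le2h^2\|F_k\|$. Since $\tilde\xi-\xi_k=-hF_k-\gamma h\zeta_k$,
$$
\begin{aligned}
\frac{\langle z(g_{k+1}),\tilde\xi\rangle-\langle z(g_k),\xi_k\rangle}h
&\le-\langle z,F_k\rangle-\gamma\langle z,\zeta_k\rangle+2h\|F_k\|\|\zeta_k\|+2\|\xi_k\|^2\\
&\le-U(g_{k+1})+\tfrac{11}2\|\zeta_k\|^2+5h^2\|F_k\|^2.
\end{aligned}
$$
The second line uses (4) at $y_k$, the bound $U(g_{k+1})\le U(y_k)$, and
$$\gamma|\langle z,\zeta_k\rangle|\le\tfrac\mu2\|z\|^2+\tfrac12\|\zeta_k\|^2,\qquad\|\xi_k\|^2\le2\|\zeta_k\|^2+2h^2\|F_k\|^2.$$
Multiply by $\gamma h/20$ and add (9). Since $\gamma h\le1$, we obtain $\tilde{\mathcal L}-\mathcal L_k\le-\frac{\gamma h}{20}\tilde E\le-\frac{\gamma h}{21}\tilde{\mathcal L}$. Hence
$$
\tilde{\mathcal L}\le\big(1-\tfrac{\gamma h}{22}\big)\mathcal L_k.\tag{10}
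$$

*The effect of the momentum limit.* Let $c_k=\|\tilde\xi-\xi_{k+1}\|=(1-\gamma h-\theta_k)\|\zeta_k\|$. If $c_k>0$, the limit is active, so $\theta_k\|\zeta_k\|=\sqrt{B_{k+1}/\Lambda}>0$. Then (7) gives
$$B_{k+1}-B_k\ge(1-\theta_k)\theta_k\|\zeta_k\|^2\ge c_k\sqrt{B_{k+1}/\Lambda}.$$
In all cases, therefore, $c_k\le2\sqrt\Lambda\,(\sqrt{B_{k+1}}-\sqrt{B_k})$.

Write $(\sqrt{E_k},\sqrt{B_k})=R_k(\cos\alpha_k,\sin\alpha_k)$ with $\alpha_k\in[0,\pi/2]$. Then $R_k$ is nonincreasing and $\alpha_k$ is nondecreasing. By concavity of the sine,
$$
\sqrt{B_{k+1}}-\sqrt{B_k}\le R_k(\sin\alpha_{k+1}-\sin\alpha_k)\le\sqrt{E_k}\,(\alpha_{k+1}-\alpha_k).
$$
The limit does not increase the kinetic energy, and $\gamma\|z(g_{k+1})\|\le\sqrt{2E_k}$ by (4). Together with (10), this gives
$$
\mathcal L_{k+1}\le\tilde{\mathcal L}+\frac{\sqrt{2E_k}}{20}c_k\le\Big(1-\frac{\gamma h}{22}+\frac{2\sqrt{2\Lambda}}{19}(\alpha_{k+1}-\alpha_k)\Big)\mathcal L_k.
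$$
Multiply these inequalities and use $1+x\le e^x$. The increments of $\alpha_k$ sum to at most $\pi/2$. The claim follows from $\frac{\sqrt2\pi}{19}<\frac14$, from $\frac{\gamma h}{22}\ge\frac1{32\sqrt\kappa}$, and from $\frac{21}{19}<2$. ∎

*Proof of Theorem 11.* Suppose every step $j<k$ was accepted, had $e_j\le0$, and had its path in $W$. By Lemma 19, the path of step $k$ lies in $W$. Convexity then shows that step $k$ is accepted and that $e_k\le0$. By induction this holds for all $k$. Apply Lemma 20 with $k_1=0$. ∎

## D More details about the deterministic optimizer

*Proof of Theorem 14.* If $\kappa<24$, then $\lceil\kappa\log(1/\varepsilon)\rceil$ steps of gradient descent suffice, by (3) and (5). Otherwise we use Algorithm 2.

**The optimizer is trapped on every $L$-smooth potential.** The warm-up stays in $W$. By (3), it ends with
$$U(x_0)\le U(g_0)-4K^2\sigma_0^2/L.$$
Suppose round $j$ starts with $x_{j-1}\in W$, $U(x_{j-1})\le U(x_0)$ and $\sigma_{j-1}\le\sigma_0$. On the ball of radius $R$ about $x_{j-1}$, (3) gives
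$$
U\le U(x_0)+\sigma_0R+\tfrac L2R^2=U(x_0)+\frac{(2K+2K^2)\sigma_0^2}L\le U(g_0).
$$
So this ball lies in $W$, and the guard confines round $j$ to it.

The function $s_j$ is $L$-Lipschitz, so the trapezoidal error on a cell of length $w$ is at most $Lw^2/4$. Hence $Q_j\le U(x_{j-1})-U(x_j)$. If the next round starts, the guard therefore ensures $U(x_j)\le U(x_0)$ and $\sigma_j\le\sigma_0$. This closes the induction.

From now on, $W$ is a $\mu$-well. We show by induction over the rounds that the first two guard conditions never occur, and then count the queries.

**The calls to Solve stay in the ball.** In (a), Lemma 17 places $W(U,x_{j-1})$ within distance $2\sigma_{j-1}/\mu\le R$ of $x_{j-1}$. The output of (a) is $\varepsilon$-accurate.

In (b), Lemma 16 shows that $U_j$ is $3L$-smooth. On $W$ it equals $U+\frac\lambda2d(x_{j-1},\cdot)^2$ and is $\frac\lambda2$-strongly convex. Since $U_j\ge U$, its well at $x_{j-1}$ is $\{g\in W:U_j(g)\le U(x_{j-1})\}$, which is a $\frac\lambda2$-well. A point of this well at distance $w$ from $x_{j-1}$ satisfies $-\sigma_{j-1}w+\frac\lambda2w^2\le0$, so $w\le R$.

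**The slope along one round.** Let $\iota=\|F(x_j)+\lambda r_ju_j\|$ be the norm of the gradient of $U_j$ at $x_j$. Applying (5) to $U_j$ gives
$$\iota^2\le6K\kappa^{-8}\sigma_{j-1}^2\le\kappa^{-6}\sigma_{j-1}^2.$$
Smoothness of $U_j$ gives $\sigma_{j-1}\le\iota+3Lr_j$, so $\sigma_{j-1}\le6Lr_j$. Since (a) did not apply, $\sigma_{j-1}>0$, and thus $r_j>0$. As $\kappa\ge24$,
$$\iota\le6\mu r_j/\kappa^2\le\tfrac14(\mu-\mu')r_j.$$

We have $s_j(r_j)\ge\lambda r_j-\iota\ge\sigma_j-2\iota$. Strong convexity then gives
$$
s_j(t)\ge\sigma_j-2\iota+\mu(r_j-t),\qquad0\le t\le r_j.\tag{11}
$$
Taking $t=0$ and using $s_j(0)\le\sigma_{j-1}$, we obtain
$$
\sigma_{j-1}\ge\sigma_j+\mu'r_j.\tag{12}
$$
Thus $\sigma_j\le\sigma_0$, and $P_j$ is nonincreasing in $j$.

The right side of (11) is affine in $t$. So both the integral of $s_j$ and its trapezoidal approximation are at least
$$
\sigma_jr_j+\tfrac{\mu'}2r_j^2=P_jr_j-\tfrac{\mu'}2(t_j^2-t_{j-1}^2).\tag{13}
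$$

**The certificate succeeds.** If round $j$ reaches (d), then $\sigma_j>\rho P_j$, that is,
$$
\mu't_j<(1-\rho)P_j.\tag{14}
$$
The choice of $n_i$ gives $Lr_i^2/(4n_i)\le\frac{1+\rho}2P_ir_i$. By (13), (14) and the monotonicity of $P_i$,
$$
\sum_{i\le j}Q_i\ge\frac{1-\rho}2\sum_{i\le j}P_ir_i-\frac{\mu'}2t_j^2\ge\frac{t_j}2\big((1-\rho)P_j-\mu't_j\big)\ge0.
$$
This completes the induction.

**The output of (c) is accurate.** Summing (13) gives
$$
U(g_0)-U(x_j)\ge P_jt_j-\frac{\mu'}2t_j^2=\frac{P_j^2-\sigma_j^2}{2\mu'}.
$$
By (5), $U(x_j)-U_*\le\sigma_j^2/(2\mu')$. The two left sides add up to $\Delta$. Therefore $(U(x_j)-U_*)/\Delta\le\sigma_j^2/P_j^2\le\varepsilon$.

**Counting the queries.**

- *Warm-up.* For $k\ge1$, the sum $\sum_{i<k}\|F(g_i)\|^2$ lies between $2\mu\Delta$ and $2L\Delta$. Until the warm-up ends, it grows by a factor of at least $1+1/(8K^2)$ per step. The cost is $O(K^2\log\kappa)=O(\kappa^{4/5}\log\kappa)$.
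- *Part (b).* Since $\sigma_j\le\lambda r_j+\iota\le2\lambda r_j$, (12) gives $\sigma_{j-1}\ge(1+\frac{\mu'}{2\lambda})\sigma_j$. Part (a) applies once $\sigma_{j-1}\le\mu\sigma_0/\lambda$, so there are $O(\kappa^{3/5}\log\kappa)$ rounds. Each call in (b) costs $O(\sqrt K\log\kappa)$. The total is $O(\kappa^{4/5}\log^2\kappa)$.
- *Part (a).* Solve is called at most once here, at cost $O(\sqrt\kappa\log(2/\varepsilon))$.
- *Part (d).* Round $j$ needs at most $n_j$ new queries. If $J$ is the last round to reach (d), then (14) gives
$$
\sum_{j\le J}n_j\le J+\frac{Lt_J}{2(1+\rho)P_J}\le J+\frac L{2\mu'}\cdot\frac{1-\rho}{1+\rho}\le J+1+\frac\kappa2\cdot\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}.
$$

These costs add up to at most (1), so the budget is never exceeded in a $\mu$-well. ∎
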